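# Minimax estimation of functional derivatives and the limits of the small ball rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response is regressed on a random function, and the regression functional is assumed to have a Taylor expansion of order $\alpha$ at one curve $x$ only. For $\alpha\le1$, the best rate for estimating its value at $x$ is known to be set by the small ball probability. We determine the minimax rate under normal errors for every $\alpha$, every derivative of order $k<\alpha$, every log-concave predictor and every $x$ in its support. The constants do not depend on the predictor or on $x$. Under an approximation condition, the rate is attained by an estimator that needs neither a bandwidth nor the law of the predictor.

We evaluate the rate in principal component directions when the scores are independent, with a common strongly log-concave density of bounded log-curvature. With exponentially decaying eigenvalues, the small ball rate is optimal at almost every curve. With polynomially decaying eigenvalues, it is unattainable at almost every curve as soon as $\alpha-k>1$, and we find the rate that replaces it. For Brownian motion this is $(\log n)^{-(\alpha-k+1)/4}$, in place of $(\log n)^{-(\alpha-k)/2}$.

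## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ that satisfies

$$Y=g(X)+\varepsilon. \tag{1}$$

Here $X$ takes values in $H=L_2[0,1]$, and $\varepsilon$ is independent of $X$, with mean zero and variance $\sigma^2>0$. Hall, Müller and Yao (2009), cited below as HMY, proposed the derivative of $g$ at a curve $x$ as the nonparametric counterpart of the slope in a functional linear model. Assuming differentiability at $x$, they proved consistency of an estimator built from differences of pairs of curves.

HMY gave rates only for $g(x)$ itself. Let $\phi(u)=P(\|X-x\|\le u)$ be the small ball probability, and define $h=h_n$ by

$$n\,h^{2\alpha}\phi(h)=1. \tag{2}$$

They showed that the optimal rate is $h^\alpha$ when $|g(x+y)-g(x)|\le C\|y\|^\alpha$ and $\alpha\le1$. For finite-dimensional predictors with a positive continuous density, the same equation covers all orders of smoothness: a $k$th derivative can be estimated at the rate $h^{\alpha-k}$ and no faster (Stone, 1980). We call $h^{\alpha-k}$ the *small ball rate*. Since a derivative requires $\alpha>1$, the basic question left open is whether this rate persists for functional predictors beyond $\alpha=1$.

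Small ball probabilities underlie the kernel theory of Ferraty and Vieu (2006), and the minimax results of Mas (2012) and Chagny and Roche (2016) for the regression value. Berlinet, Elamine and Mas (2011) and Ferraty and Nagy (2022) obtained upper bounds for local linear estimators, and the latter paper also treats the derivative. Jirak et al. (2025) analysed local polynomials of arbitrary degree and obtained polynomial rates for supersmooth functionals. Hoang, Wang and Zech (2026) determined exponents for integrated risk over holomorphic classes. None of these papers gives matching upper and lower bounds for a derivative at a point.

We give such bounds for all log-concave predictors. The answer depends on $h$, on the *doubling dimension*

$$d=d_n=1+\log\{\phi(2h)/\phi(h)\}, \tag{3}$$

and on how large a polynomial can be at $x$ when its $d$th moment on the neighbouring data is small. In finite dimensions $d$ is bounded and the small ball rate is recovered. In infinite dimensions, the observed curves can all lie in a thin slab that misses $x$. Estimation at $x$ then involves extrapolation, at a cost that (2) does not record.

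As in HMY, smoothness is imposed at $x$ alone. Our lower bounds do not concern the smaller classes that require $\alpha$ derivatives throughout a neighbourhood.

Section 2 describes the estimator, and Section 3 gives the general theory. Explicit rates are derived in Section 4. Auxiliary results and all proofs are in Section 5.

## 2. Proposed estimation procedure

Fix $x\in H$ and $\alpha>0$, and let $p$ be the largest integer strictly below $\alpha$. Let $\mathcal Q_p$ be the space of continuous real polynomials on $H$ of degree at most $p$, with norm $\|Q\|_\infty=\sup_{\|y\|\le1}|Q(y)|$. We write $\mathcal G=\mathcal G(C,x,\alpha)$ for the class of measurable $g$ such that some $Q_g\in\mathcal Q_p$ satisfies

$$\|Q_g\|_\infty\le C,\qquad |g(x+y)-Q_g(y)|\le C\|y\|^\alpha\quad\text{for }\|y\|\le1. \tag{4}$$

The polynomial $Q_g$ is unique. For $\alpha\le1$ this is the class of HMY, with a bound on $|g(x)|$ added.

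Given a unit vector $v$ and an integer $0\le k\le p$, put $\gamma(Q)=\partial_v^kQ(0)$. Our target is $\gamma_g=\gamma(Q_g)$. It equals $g(x)$ when $k=0$. When $k=1$ and $v$ is the $j$th eigenfunction $\psi_j$ of the covariance of $X$, it is the coefficient $\gamma_{xj}$ of HMY.

Put $Z=X-x$ and $Z_i=X_i-x$. For weights $w_i$ indexed by those $i$ with $\|Z_i\|\le1$, define

$$M(w)=\sum_i|w_i|\,\|Z_i\|^\alpha+\sup_{\|Q\|_\infty\le1}\Big|\sum_iw_iQ(Z_i)-\gamma(Q)\Big|+\Big(\sum_iw_i^2\Big)^{1/2},$$

where $Q$ ranges over $\mathcal Q_p$. Let $\hat w$ be a measurable choice of weights with $M(\hat w)\le2\inf M$, and set

$$\hat\gamma=\sum_i\hat w_iY_i. \tag{5}$$

The first two terms of $M$ control the bias, and the third controls the standard deviation. With $\mathcal X=\{X_1,\dots,X_n\}$, we therefore have

$$\sup_{g\in\mathcal G}E\{(\hat\gamma-\gamma_g)^2\mid\mathcal X\}\le\max(C,\sigma)^2M(\hat w)^2. \tag{6}$$

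Finding $\hat w$ is a finite-dimensional convex problem, because only the span of $v$ and the $Z_i$ matters. It requires $\alpha$, but not $C$, $\sigma$ or the law of $X$.

Choosing weights by minimizing a worst-case risk bound goes back to Sacks and Ylvisaker (1978); see also Donoho (1994) and Armstrong and Kolesár (2018). Our contribution is to determine the size of the risk.

## 3. Theoretical properties

### 3.1. The minimax rate

**Assumption 1.** The law of $X$ is log-concave, and $x$ belongs to its support.

Log-concavity means that every finite-dimensional projection has a log-concave density on some affine subspace. All Gaussian processes qualify, and so do their restrictions to convex sets of positive probability. The scores may be dependent, and the eigenvalues are unrestricted.

By Borell (1974), $\log\phi$ is concave on $(0,\infty)$. Hence (2) has a unique solution, and $h_n\to0$.

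Let $\nu$ be the law of $Z$ given $\|Z\|\le2h$. Call $Q\in\mathcal Q_p$ *admissible* if

$$\|Q\|_\infty\le1\qquad\text{and}\qquad\|Q\|_{L^d(\nu)}\le h^\alpha,$$

with $d$ as in (3). Define

$$\rho_n=\sup\{|\gamma(Q)|:Q\text{ is admissible}\}. \tag{7}$$

**Theorem 1.** *Suppose that Assumption 1 holds and $h_n\le1/2$. There are constants $C_1,C_2>0$, depending only on $\alpha$, $C$ and $\sigma$, with the following properties.*

*(i) Some estimator $\tilde\gamma$, constructed using the law of $X$, satisfies $\sup_{g\in\mathcal G}E(\tilde\gamma-\gamma_g)^2\le C_2\rho_n^2$.*

*(ii) If $\varepsilon$ is normal, then every estimator $\tilde\gamma$, even one that uses the law of $X$, satisfies*

$$\sup_{g\in\mathcal G}P(|\tilde\gamma-\gamma_g|\ge C_1\rho_n)\ge1/4.$$

The polynomial $2^{-k}h^{\alpha-k}\langle v,y\rangle^k$ is admissible, so

$$\rho_n\ge2^{-k}h^{\alpha-k}\ge2^{-k}n^{-1/2}. \tag{8}$$

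Thus the small ball rate can never be improved. For $\alpha\le1$ the polynomials are constants, and $\rho_n=h^\alpha$, as in HMY. For $\alpha\ge1$, the functionals used to prove (ii) are uniformly Lipschitz on the unit ball about $x$, so the lower bound does not rely on discontinuities.

### 3.2. Convergence rate of the proposed estimator

To dispense with knowledge of the design, we require that the predictor can be approximated in a moderate number of dimensions.

**Assumption 2.** There are orthogonal projections $\Pi_n$, of ranks $J_n$, such that

$$E\|Z-\Pi_nZ\|^2\le(h^\alpha/\log n)^2,\qquad\log(1+J_n)=o[\log\{n\phi(2h)\}].$$

The projections are used only in the proof.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C_3$, depending only on $\alpha$, $C$ and $\sigma$, such that with probability tending to one*

$$\sup_{g\in\mathcal G}E\{(\hat\gamma-\gamma_g)^2\mid\mathcal X\}\le C_3\rho_n^2.$$

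An unknown direction $v=\psi_j$, belonging to a simple eigenvalue, may be replaced by the empirical eigenfunction $\hat\psi_j$ with matching sign. This changes $M$, and the target, by $O(\|\hat\psi_j-\psi_j\|)=O_p(n^{-1/2})$ (Bosq, 2000). By (8), the rate is unaffected.

## 4. Application to predictors with independent scores

**Assumption 3.** We have $X=\mu+\sum_j\theta_j^{1/2}\eta_j\psi_j$, where $\{\psi_j\}$ is an orthonormal basis and the sequence $\theta_1\ge\theta_2\ge\dots>0$ is summable. The $\eta_j$ are independent, with mean zero, unit variance and common density $f$. The function $-(\log f)''$ is continuous and bounded away from zero and infinity. The direction is $v=\psi_{j_0}$ for a fixed $j_0$.

This includes Gaussian processes with injective covariance, and it implies Assumption 1 for every $x$. Put

$$\zeta_j=\theta_j^{-1/2}\langle x-\mu,\psi_j\rangle,\qquad t(m)=\Big(\sum_{j>m}\theta_j\zeta_j^2\Big)^{1/2}.$$

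The decay of $t(m)$ measures the smoothness of the curve $x-\mu$.

**Theorem 3.** *Suppose that Assumption 3 holds and $\theta_j\asymp j^{-a}$, where $a>1$. Suppose also that either $t(m)\asymp m^{-r}$ for some $r>0$, or $t(m)=O(m^{-r})$ with $r=a-1$. Put*

$$b=\min\Big(r,\frac{a-1}2\Big),\qquad\kappa=\min\Big(\frac{2r}a,\frac{2a-2}{2a-1}\Big).$$

*Then Assumption 2 holds, $h_n\asymp(\log n)^{-b/(a-2b)}$, $d_n\asymp\log n$, and*

$$\rho_n\asymp h_n^{\alpha-k}+\Big(\frac{h_n^{\alpha-k}}{\sqrt{\log n}}\Big)^{\kappa}. \tag{9}$$

By the strong law of large numbers, almost every realization $x$ of $X$ has $r=(a-1)/2$. The mean curve has $t(m)=0$. Substitution in (9) gives the following.

**Corollary.** *Under Assumption 3 with $\theta_j\asymp j^{-a}$ and $a>1$, put $s=\alpha-k$. The small ball rate is $(\log n)^{-(a-1)s/2}$, both at almost every curve and at the mean.*

*(i) At almost every curve, $\rho_n$ has this order if $s\le1$. If $s>1$, then*

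$$\rho_n\asymp(\log n)^{-(a-1)\{1+(a-1)s\}/(2a)}.$$

*(ii) At $x=\mu$, $\rho_n$ has this order if $s\le2$. If $s>2$, then*

$$\rho_n\asymp(\log n)^{-(a-1)\{1+(a-1)s\}/(2a-1)}.$$

Two points with small ball exponents of the same order can therefore have different minimax rates. For Brownian motion, $a=2$. With $\alpha=4$, a first derivative has minimax rate $(\log n)^{-1}$ at almost every path and $(\log n)^{-4/3}$ at the mean. The small ball rate is $(\log n)^{-3/2}$ in both cases.

The two exponents in $\kappa$ arise from two polynomials. The first is linear, and points along the high-frequency part of $x-\mu$. Such functionals also govern prediction in the functional linear model (Cai and Hall, 2006). The second is the high-frequency energy $\sum_{j>m}\theta_j\eta_j^2$, which is nearly constant over the sample but vanishes at $\mu$. Each can be absorbed into the remainder in (4) on the observed curves while remaining large at $x$. The upper bound in (9) shows that no polynomial of higher degree does more harm.

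HMY evaluated (2) for exponentially decaying eigenvalues. In that regime their equation does extend to derivatives.

**Theorem 4.** *Suppose that Assumption 3 holds, that $\log\theta_j=-Bj^\beta+o(j^\beta)$ with $B,\beta>0$, and that $\sum_{j\le m}\zeta_j^2=O(m)$. Then Assumption 2 holds, and $\rho_n\asymp h_n^{\alpha-k}$ for all $k<\alpha$.*

The condition on $x$ holds at almost every curve and at the mean. At the mean, Theorem 4 of HMY then gives

$$\log\rho_n\sim-(\alpha-k)\Big(\frac{\beta+1}{\beta}\Big)^{\beta/(\beta+1)}\Big(\frac B2\Big)^{1/(\beta+1)}(\log n)^{\beta/(\beta+1)}.$$

## 5. Additional results and proofs

Write $L=\log n$, and let $\lambda$ be the law of $Z$. Constants implied by $\lesssim$ depend only on $\alpha$, $C$ and $\sigma$ in Sections 5.1–5.3, unless otherwise indicated. Afterwards they may also depend on the law of $X$, on $x$ and on $j_0$. From (2), $\phi(h)\ge1/n$ and $d\le1+L$ whenever $h\le1$.

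### 5.1. Polynomials under log-concave laws

Lagrange interpolation and polarization give, for $Q\in\mathcal Q_p$,

$$\|\partial_uQ\|_\infty\lesssim\|u\|\,\|Q\|_\infty,\qquad|Q(y)|\lesssim\|Q\|_\infty(1+\|y\|)^p. \tag{10}$$

Log-concavity is preserved by conditioning on a convex set and by multiplication by a log-concave function, followed by normalization (Borell, 1974).

We use the following inequality of Nazarov, Sodin and Volberg (2003); see also Fradelizi (2009). If $\pi$ is a log-concave probability measure and $Q$ has degree at most $p$, then

$$\pi\{|Q|>(4t)^pc\}\le\pi\{|Q|>c\}^t,\qquad c>0,\ t\ge1. \tag{11}$$

It passes from finite dimensions to $H$ on composing $Q$ with finite-rank projections that increase to the identity.

**Lemma 1.** *Let $\pi$ be log-concave, $Q\in\mathcal Q_p$, $q\ge1$, $A\ge1$ and $\epsilon>0$. The constants below may depend on $A$ and $\epsilon$.*

*(a) If $\pi(|Q|>c)\le e^{-\epsilon q}$, then $\|Q\|_{L^{Aq}(\pi)}\lesssim c$.*

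*(b) If $\pi'$ is a probability measure with $\int(d\pi'/d\pi)^2\,d\pi\le e^{Aq}$, then $\|Q\|_{L^{Aq}(\pi')}\lesssim\|Q\|_{L^q(\pi)}$.*

*(c) Let $\Pi$ be a projection with $E\|Z-\Pi Z\|^2\le(h^\alpha/L)^2$, where $n\ge3$. Given any event of probability at least $1/n$, the conditional $L^{1+L}$ norm of $\|Z-\Pi Z\|$ is $\lesssim h^\alpha$.*

*Proof.* In (a), inequality (11) shows that $|Q|$ is stochastically smaller than $c[4\max\{1,\xi/(\epsilon q)\}]^p$, where $\xi$ is standard exponential. The claim follows because $\|\xi^p\|_{Aq}\lesssim q^p$.

For (b), Markov's inequality and (a) give $\|Q\|_{L^{2Aq}(\pi)}\lesssim\|Q\|_{L^q(\pi)}$. Now apply the Cauchy–Schwarz inequality.

For (c), apply (11) to the quadratic $\|y-\Pi y\|^2$, with $c$ equal to $e$ times its mean. This shows that the unconditional $L^{1+L}$ norm of $\|Z-\Pi Z\|$ is $\lesssim L\cdot h^\alpha/L$. Conditioning multiplies the norm by at most $n^{1/(1+L)}\le e$. ∎

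### 5.2. Proof of Theorem 1

*Upper bound.* Put $\|g\|_*^2=E\{g(X)^2I(\|Z\|\le2h)\}$. Suppose first that $g\in\mathcal G$ and $n\|g\|_*^2\le1$. By (2) and (3),

$$\int g(x+y)^2\,\nu(dy)\le\{n\phi(2h)\}^{-1}=h^{2\alpha}e^{1-d}.$$

Markov's inequality and (4) give

$$\nu\{|Q_g|>(2^\alpha C+e)h^\alpha\}\le e^{-d}.$$

By Lemma 1(a), a fixed positive multiple of $Q_g$ is admissible, so $|\gamma_g|\le C'\rho_n$. For general $g\in\mathcal G$, divide $g$ by $\max(1,n^{1/2}\|g\|_*)$ to obtain

$$|\gamma_g|\le C'\rho_n(1+n^{1/2}\|g\|_*). \tag{12}$$

We now use the duality argument of Donoho (1994). Let $\mathcal W$ be the set of functions $\omega\in L^2(\lambda)$ that vanish for $\|y\|>2h$ and have norm at most $C'\rho_nn^{1/2}$. This set is convex and weakly compact. The class $\mathcal G$ is convex and symmetric, and $\gamma_g-E\{\omega(Z)g(X)\}$ is affine in each argument and weakly continuous in $\omega$. By the minimax theorem (Sion, 1958) and (12),

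$$\min_{\omega\in\mathcal W}\sup_{g\in\mathcal G}\big[\gamma_g-E\{\omega(Z)g(X)\}\big]=\sup_{g\in\mathcal G}\big(\gamma_g-C'\rho_nn^{1/2}\|g\|_*\big)\le C'\rho_n.$$

For a minimizer $\omega$, the estimator $n^{-1}\sum_i\omega(Z_i)Y_i$ has absolute bias at most $C'\rho_n$, by symmetry. Since $|g|\le2C$ on the unit ball about $x$, its variance is at most $(4C^2+\sigma^2)C'^2\rho_n^2$. This proves (i).

*Lower bound.* Take an admissible $Q$ with $|\gamma(Q)|\ge\rho_n/2$. Admissibility controls $Q$ on one ball only, so we first extend the control to all larger scales.

Put $\phi_*=\phi(3h/2)$. Concavity of $\log\phi$ gives

$$\phi(th)\le\phi_*e^{2d(t-3/2)},\qquad t\ge3/2.$$

Let $K(t)=\exp\{-8d(t-3/2)_+\}$, and define the log-concave probability measure

$$\pi(dy)=\Lambda^{-1}K(\|y\|/h)\,\lambda(dy).$$

For $t\ge3/2$,

$$\int_t^\infty\phi(uh)|K'(u)|\,du\le\tfrac43\phi_*e^{-6d(t-3/2)}.$$

At $t=3/2$ the integral equals $\Lambda$, so $\phi_*\le\Lambda\le4\phi_*/3$. At $t=2$ it is an upper bound for $\Lambda\,\pi(\|y\|>2h)$. Admissibility and Markov's inequality now give

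$$\pi(|Q|>e^4h^\alpha)\le\tfrac43e^{-3d}+\frac{\phi(2h)}{\phi_*}e^{-4d}\le\tfrac73e^{-3d}\le e^{-d}.$$

Hence, by (11) and Lemma 1(a),

$$\pi\{|Q|>(80t)^pe^4h^\alpha\}\le e^{-20dt}\quad(t\ge1),\qquad\|Q\|_{L^4(\pi)}\lesssim h^\alpha. \tag{13}$$

Put $A=2^\alpha80^pe^4$, and define

$$g_1(x+y)=\operatorname{sign}\{Q(y)\}\,\big(|Q(y)|-A\|y\|^\alpha\big)_+\,I(\|y\|\le1).$$

Then $g_1\in\mathcal G(A,x,\alpha)$, and its Taylor polynomial is $Q$. We claim that $nE\,g_1(X)^2\lesssim1$.

The law of $Z$ given $\|Z\|\le h$ has density at most $e^d$ with respect to $\nu$. By Lemma 1(b),

$$E\{g_1(X)^2I(\|Z\|\le h)\}\lesssim\phi(h)h^{2\alpha}=n^{-1}.$$

Next consider the shell $th/2<\|y\|\le th$, where $t=2,4,8,\dots$. On this shell, $d\lambda/d\pi\le\frac43\phi(h)e^{9dt}$. Since $\alpha>p$, the function $g_1$ vanishes there unless $|Q|>(80t)^pe^4h^\alpha$. By (13) and the Cauchy–Schwarz inequality, the shell contributes

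$$\lesssim\phi(h)e^{9dt}\,h^{2\alpha}e^{-10dt}\le n^{-1}e^{-t}.$$

Summing over $t$ proves the claim.

For a small constant $c>0$, both $0$ and $cg_1$ lie in $\mathcal G$. The Kullback–Leibler divergence between the corresponding laws of the data is $nc^2E\,g_1(X)^2/(2\sigma^2)\le1/8$. The two targets differ by at least $c\rho_n/2$, so Le Cam's two-point inequality proves (ii). ∎

### 5.3. Proof of Theorem 2

All sums run over those $i$ with $\|Z_i\|\le1$. We first show that

$$\inf_wM(w)\le\sup\Big\{\gamma(Q):\|Q\|_\infty\le1,\ \sum_i\big(|Q(Z_i)|-\|Z_i\|^\alpha\big)_+^2\le1\Big\}. \tag{14}$$

Consider triples $(Q,R,e)$ with $\|Q\|_\infty\le1$, $|R_i|\le\|Z_i\|^\alpha$ and $\sum e_i^2\le1$. Let $m(u)$ be the supremum of $\gamma(Q)$ over the triples that satisfy $Q(Z_i)+R_i+e_i=u_i$ for all $i$. The function $m$ is concave and finite near $0$, so it has a supergradient $w$ at $0$. Every triple therefore satisfies

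$$\gamma(Q)-\sum_iw_i\{Q(Z_i)+R_i+e_i\}\le m(0).$$

The supremum of the left side is $M(w)$, and $m(0)$ is the right side of (14). This proves (14).

By (6), it remains to show that, with probability tending to one, every $Q$ allowed in (14) has $\|Q\|_{L^d(\nu)}\lesssim h^\alpha$. We count exceedances, in the spirit of Mendelson (2015).

Let $N$ be the number of $Z_i$ with $\|Z_i\|\le2h$. With probability tending to one,

$$N\ge n\phi(2h)/2=h^{-2\alpha}e^{d-1}/2\to\infty.$$

Given $N$, these points are independent with law $\nu$. Let $\nu_N$ be their empirical measure. For any $A>1$, each $Q$ in (14) satisfies

$$\nu_N\{|Q|>(2^\alpha+A)h^\alpha\}\le h^{-2\alpha}/(A^2N)\le2e^{1-d}/A^2. \tag{15}$$

By Lemma 1(c), there is a constant $A'$, depending on $A$, such that the set $S=\{y:\|y-\Pi_ny\|>A'h^\alpha\}$ has $\nu(S)\le A^{-d}$. On the unit ball outside $S$, (10) gives $|Q(y)-Q(\Pi_ny)|\lesssim A'h^\alpha$.

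The sets $\{|Q\circ\Pi_n|>c\}$, together with $S$, form a class of Vapnik–Chervonenkis dimension $V\lesssim(1+J_n)^p$. Let $\Delta$ be the supremum of $|\nu_N-\nu|$ over this class. Then $E(\Delta\mid N)\lesssim(V/N)^{1/2}$ (Vershynin, 2018, Section 8.3). By Assumption 2, with probability tending to one,

$$\Delta\le N^{-1/5}=o(e^{-d/5}).$$

We now pass from $Q$ to $Q\circ\Pi_n$, from $\nu$ to $\nu_N$, and back to $Q$. By (15), for a constant $A''$ depending on $A$,

$$\nu(|Q|>A''h^\alpha)\le2A^{-d}+2\Delta+2e^{1-d}/A^2.$$

For a sufficiently large absolute constant $A$ and all large $n$, the right side is at most $e^{-d/5}$. Lemma 1(a) completes the proof. ∎

### 5.4. Removing the leading scores

From now on Assumption 3 is in force. It implies that $\eta_j$ is sub-Gaussian, that $f$ is bounded, and that

$$-\log f(u)\lesssim1+u^2,\qquad|(\log f)'(u)|\lesssim1+|u|.$$

Put $\delta=h^{\alpha-k}$ and $z=EZ=\mu-x$. The coordinates of $Z$ are $\theta_j^{1/2}(\eta_j-\zeta_j)$. For an integer $D\ge j_0$, write $Z=U+W$, where $U$ is the projection of $Z$ on $\psi_1,\dots,\psi_D$.

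**Lemma 2.** *Suppose that $D+\sum_{j\le D}\zeta_j^2\lesssim d$. Let $\mathcal E\subseteq\{\|Z\|\le h\}$ be an event determined by $Z$, with $\log\{\phi(2h)/P(\mathcal E)\}\lesssim d$. Then every admissible $Q$ satisfies*

$$E\{|\partial_v^kQ(W)|^d\mid\mathcal E\}^{1/d}\lesssim\delta.$$

*Proof.* For $|\tau|\le h$ and $t\in[1/2,1]$, put $Z'=tU+(1-t)\tau v+W$. On $\mathcal E$ we have $\|Z'\|\le2h$. The density $f_U$ of $U$ is log-concave, so

$$\frac{f_U(u)}{f_U\{tu+(1-t)\tau v\}}\le\frac{\sup f_U}{f_U(\tau v)}\le e^{O(d)}.$$

Since $U$ and $W$ are independent, the law of $Z'$ given $\mathcal E$ has density at most $2^De^{O(d)}\phi(2h)/P(\mathcal E)=e^{O(d)}$ with respect to $\nu$. The conditional $L^d$ norm of $Q(Z')$ is therefore $\lesssim h^\alpha$.

Now $Q(Z')$ is a polynomial in $t$ of degree at most $p$. Its value at $t=0$ is a fixed linear combination of its values at $p+1$ points of $[1/2,1]$. Thus $Q(\tau v+W)$ also has conditional $L^d$ norm $\lesssim h^\alpha$. Interpolation in $\tau$ at $p+1$ equally spaced points of $[-h,h]$ bounds the $k$th derivative at zero by a multiple of $h^{\alpha-k}$. ∎

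### 5.5. Proof of Theorem 3

Summation over dyadic blocks shows that, for $r'\le r$ and $r'<a/2$,

$$\sum_{j\le m}\zeta_j^2\lesssim m^{a-2r'}. \tag{16}$$

*Step 1: the radius and the doubling dimension.* We claim that

$$-\log\phi(u)\asymp u^{-(a-2b)/b}\qquad(u\downarrow0). \tag{17}$$

The probability that the first $m$ coordinates of $Z$ are all at most $m^{-a/2}$ in absolute value is at least

$$\prod_{j\le m}c\,(j/m)^{a/2}e^{-C'(1+\zeta_j^2)}\ge\exp(-C''m^{a-2b}),$$

by (16). Independently, the remaining part of $Z$ has norm $\lesssim m^{-b}$ with probability at least $1/2$. This gives the lower bound on $\phi$.

If $b=(a-1)/2$, bound the density of the first $m$ coordinates by its supremum. This gives $\phi(u)\le(C'um^{(a-1)/2})^m$, and choosing $m$ to be a small multiple of $u^{-2/(a-1)}$ proves (17).

If $b=r<(a-1)/2$, let $e_m$ be the normalized projection of $z$ on the coordinates $j>m$. The event $\|Z\|\le t(m)/2$ forces $|\langle e_m,Z-z\rangle|\ge t(m)/2$. By sub-Gaussianity, its probability is at most $2\exp(-cm^{a-2r})$, which again proves (17).

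By (2) and (17), $h\asymp L^{-b/(a-2b)}$ and $\log\phi(h)\sim-L$. For a large constant $A$ we have $\log\phi(Ah)\ge-L/2$. Concavity gives $\log\{\phi(Ah)/\phi(h)\}\le(A-1)d$, and so $d\asymp L$. Assumption 2 holds with $J_n$ equal to a power of $L$, because $\log\{n\phi(2h)\}\ge d-1$.

*Step 2: the lower bound in (9).* The term $\delta$ is supplied by (8). Put $\kappa_2=(2a-2)/(2a-1)$.

We have $\kappa\ge2b/a$ and $(hL^{-1/2})^{2b/a}\asymp h$. The second term of (9) is therefore $O(\delta)$ when $\alpha-k\le1$. If $\kappa=\kappa_2$, then $b=(a-1)/2$ and $(h^2L^{-1/2})^\kappa\asymp h^2$, so the same is true when $\alpha-k\le2$. Two cases remain.

Suppose that $\kappa=2r/a$ and $\alpha-k>1$. Then $r<a-1$, so $t(m)\asymp m^{-r}$. Take

$$R(y)=\langle e_m,y-z\rangle,\qquad m^{-a/2}\asymp\delta L^{-1/2},$$

with $e_m$ as in Step 1. Sub-Gaussianity gives $\|R\|_{L^{1+L}(\lambda)}\lesssim L^{1/2}m^{-a/2}\lesssim\delta$. Also $|R(0)|=t(m)\asymp(\delta L^{-1/2})^\kappa$.

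Suppose instead that $\kappa=\kappa_2$ and $\alpha-k>2$. Then $r>(a-1)/2$. Take

$$R(y)=\sum_{j>m}\{\langle y-z,\psi_j\rangle^2-\theta_j\},\qquad m^{1/2-a}\asymp\delta L^{-1/2}.$$

Here $m\gtrsim L$, and Bernstein's inequality gives

$$\|R\|_{L^{1+L}(\lambda)}\lesssim L^{1/2}m^{1/2-a}+Lm^{-a}\lesssim\delta.$$

Also $|R(0)|=|t(m)^2-\sum_{j>m}\theta_j|\asymp m^{1-a}\asymp(\delta L^{-1/2})^\kappa$.

In both cases $\|R\|_\infty\lesssim1$. Since $d\nu/d\lambda\le n$ and $d\le1+L$, we also have $\|R\|_{L^d(\nu)}\lesssim\delta$. Hence $Q(y)=c\langle v,y\rangle^kR(y)$ has degree at most $p$ and is admissible for a small constant $c$. For $m\ge j_0$ it satisfies $\gamma(Q)=c\,k!\,R(0)$, which proves the lower bound.

*Step 3: reduction to the trailing scores.* Let $Q$ be admissible, and put $\tilde Q=\partial_v^kQ$. We must bound $\tilde Q(0)$.

Take $D=\lceil AL^{1/(a-2b)}\rceil$. By Bernstein's inequality, with probability at least $1-e^{-L}$,

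$$\|W\|\lesssim D^{-b}+L^{1/2}D^{-a/2}\lesssim A^{-b}h.$$

Fix $A$ so large that this bound is at most $h/2$. Apply Lemma 2 with $\mathcal E=\{\|U\|\le h/2,\ \|W\|\le h/2\}$. Its hypotheses follow from (16), (17) and $P(\mathcal E)\ge\phi(h/2)/2$.

Markov's inequality and the independence of $U$ and $W$ then give

$$P\{|\tilde Q(W)|>C'\delta\}\le e^{-d}+e^{-L}.$$

Since $d\asymp L$, Lemma 1(a) yields

$$\{E|\tilde Q(W)|^L\}^{1/L}\lesssim\delta. \tag{18}$$

*Step 4: an expansion of $\tilde Q(0)$.* Let $c_q$ be the cumulants of $\eta_1$, and put $\Gamma(u)=\sum_{q=2}^pc_qu^q/q!$. Write $\partial_j$ for differentiation along $\psi_j$, and $z_j=\langle z,\psi_j\rangle$. For $R\in\mathcal Q_p$, the moment–cumulant formula gives

$$E\,R(y+W)=e^TR(y),\qquad T=\sum_{j>D}\{z_j\partial_j+\Gamma(\theta_j^{1/2}\partial_j)\}.$$

This holds for finitely many coordinates, and it passes to the limit because the series converges in operator norm, by (10). The operator $T$ lowers the degree, so its exponential is a finite sum. Taking $R=e^{-T}\tilde Q$ and $y=0$ gives

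$$\tilde Q(0)=E\{e^{-T}\tilde Q(W)\}. \tag{19}$$

We split $T$ into commuting operators $T_\iota$, of two types. Given a starting value $m_0$, block $0$ consists of the indices $D<j\le m_0$. For $l\ge1$, block $l$ consists of the indices $j>D$ with $2^{l-1}m_0<j\le2^lm_0$.

- A *mean operator* is the sum of $z_j\partial_j$ over block $l$, with $m_0=L^{1/\{a(1-\kappa)\}}$. We assign to it $N_\iota=2^{la(1-\kappa)/2}$ and $\epsilon_\iota=(2^lm_0)^{-a/2}$.
- A *cumulant operator* is the sum of $\Gamma(\theta_j^{1/2}\partial_j)$ over block $l$, with $m_0=L$. We assign to it $N_\iota=2^{l/2}$ and $\epsilon_\iota=(2^lL)^{1/2-a}$.

The two operators with $l=0$ have norm $O(1)$ and $N_\iota=1$. For $l\ge1$, the relations $t(m)\lesssim m^{-\kappa a/2}$, $\sum_{j>m}\theta_j\lesssim m^{1-a}$ and $\kappa\le\kappa_2$, together with (10), give

$$\|T_\iota\|\lesssim\epsilon_\iota^\kappa,\qquad N_\iota\le L^{-1/2}\epsilon_\iota^{\kappa-1}. \tag{20}$$

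A mean block satisfies $\sum\zeta_j^2\lesssim N_\iota^2L$, by (16) with $r'=\kappa a/2$. A cumulant block contains at most $N_\iota^2L$ indices.

We claim that, for $i\le p$,

$$|E\{T_{\iota_1}\cdots T_{\iota_i}\tilde Q(W)\}|\lesssim\min\Big(\prod_{q=1}^i\|T_{\iota_q}\|,\ \delta\prod_{q=1}^iN_{\iota_q}\Big). \tag{21}$$

The first bound follows from (10). For the second, consider

$$F(u)=E\Big\{\exp\Big(-\sum_\iota u_\iota T_\iota\Big)\tilde Q(W)\Big\},$$

where the sum runs over the distinct members of $\iota_1,\dots,\iota_i$. This is a polynomial of degree at most $p$ in at most $p$ variables. It suffices to show that $|F(u)|\lesssim\delta$ whenever $|u_\iota|\le c/N_\iota$, for a small constant $c$. Interpolation then bounds the coefficients of $F$ as required.

The mean operators translate the scores by amounts $s_j$ with $\sum s_j^2\lesssim L$. Because $(\log f)''$ is bounded,

$$f(t-s)^2/f(t)\le e^{C's^2}f(t-2s).$$

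The likelihood ratio of the translation therefore has second moment $e^{O(L)}$. By Lemma 1(b), inequality (18) also holds for the translated polynomial.

For the cumulant operators, consider the linear functional

$$R\mapsto E\big[\{e^{-u\Gamma(\partial)}R-R\}(\eta_1)\big]$$

on univariate polynomials of degree at most $p$. For $|u|\le1$ its norm is $O(|u|)$. Represent it through the inner product $E\{R_1(\eta_1)R_2(\eta_1)I(|\eta_1|\le1)\}$. This produces a function $\chi_u$ with $\sup|\chi_u|\lesssim|u|$ and

$$E\{e^{-u\Gamma(\partial)}R(\eta_1)\}=E[\{1+\chi_u(\eta_1)\}R(\eta_1)].$$

Taking $R=1$ shows that $E\chi_u(\eta_1)=0$. For small $c$, the cumulant operators thus amount to reweighting by a probability density of the form $\prod_j\{1+\chi_{u_{\iota(j)}}(\eta_j)\}$. Its second moment is at most

$$\exp\Big(C'\sum_\iota u_\iota^2N_\iota^2L\Big)=e^{O(L)}.$$

A second application of Lemma 1(b) gives $|F(u)|\lesssim\delta$, and (21) follows.

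*Step 5: summation.* Expand the exponential in (19). The terms that contain no operator with $l\ge1$ are bounded in number, and they contribute $O(\delta)$.

Consider the terms containing exactly $i\ge1$ operators with $l\ge1$. Let $\epsilon$ be the product of their values $\epsilon_\iota$, and put $\delta_i=\delta L^{-i/2}$. By (20) and (21), each such term is

$$\lesssim\min(\epsilon^\kappa,\ \delta_i\epsilon^{\kappa-1}).$$

The $\epsilon_\iota$ form two geometric sequences bounded by one. Hence there are $O\{(1+q)^{i-1}\}$ terms with $2^{-q-1}<\epsilon\le2^{-q}$. Since $0<\kappa<1$ and $\log(1/\delta_i)\asymp\log L$, their total is

$$\lesssim\sum_{q\ge0}(1+q)^{i-1}\min\big(2^{-q\kappa},\ \delta_i2^{q(1-\kappa)}\big)\lesssim\delta_i^\kappa(\log L)^{i-1}\lesssim(\delta L^{-1/2})^\kappa.$$

Summing over $i\le p$ gives $|\gamma(Q)|\lesssim\delta+(\delta L^{-1/2})^\kappa$, which completes the proof of (9). ∎

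### 5.6. Proof of Theorem 4

Put $\ell=\log(1/h)$, and take $D=\lceil A\ell^{1/\beta}\rceil$ for a large constant $A$. Then

$$E\|W\|^2=\sum_{j>D}\theta_j(1+\zeta_j^2)\le\exp(-cD^\beta).$$

In particular, $\|W\|\le h/2$ with probability at least $1/2$. Requiring each of the first $D$ coordinates to be at most $h/(2D^{1/2})$ in absolute value gives $-\log\phi(h)\lesssim D\ell$.

By (2), $L\lesssim\ell^{1+1/\beta}$. For large $A$ we therefore have $E\|W\|^2\le(h^\alpha/L)^2$. Since $\log D=o(\ell)$ and $\log\{n\phi(2h)\}\ge2\alpha\ell$, Assumption 2 holds.

We next show that $d\gtrsim D$. Take $D'=\lfloor c\,\ell^{1/\beta}\rfloor$, with $c$ so small that $\theta_j\ge h$ for $j\le D'$. Doubling the first $D'$ coordinates maps the ball of radius $h$ into the ball of radius $2h$, with Jacobian $2^{D'}$. On the smaller ball, it moves each of the corresponding standardized scores by at most $h^{1/2}$, and these scores are $O(D'^{1/2})$. The log-density changes by $O(D'^{3/2}h^{1/2})=o(1)$. Hence

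$$\phi(2h)\ge\{1-o(1)\}\,2^{D'}\phi(h),$$

so that $d\gtrsim D$.

Lemma 2 now applies with $\mathcal E=\{\|Z\|\le h\}$. For admissible $Q$, (10) and Lemma 1(c) give

$$|\gamma(Q)|\lesssim E\{|\partial_v^kQ(W)|\mid\mathcal E\}+E\{\|W\|\mid\mathcal E\}\lesssim h^{\alpha-k}.$$

Together with (8), this proves the theorem. ∎
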